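# FO-Rewritability in EL under a Fixed Ontology: The Price of Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hansen and Lutz compute first-order (FO) rewritings under $\mathcal{EL}$ ontologies by a complete procedure that incurs exponential blowups in the conjunctive query (CQ). We determine how much of this cost is inherent by fixing the ontology and taking only the CQ as input. With the full data signature, deciding FO-rewritability is then, for the hardest ontologies, coNP-complete for tree-quantified CQs, $\Pi^p_2$-complete for rooted CQs, and PSpace-complete for arbitrary CQs. With a fixed restricted signature, the corresponding classes are PSpace, PSpace, and ExpTime. Rootedness also governs the size of rewritings. For every fixed ontology and signature, FO-rewritable rooted CQs have non-recursive Datalog rewritings of polynomial size. For one fixed ontology and restricted signature, non-rooted CQs require exponential size.

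## 1 Introduction

An ontology-mediated query (OMQ) can be handed to a relational database system once it has been rewritten into first-order logic. For ontologies in the description logic $\mathcal{EL}$, a rewriting need not exist, so a *complete* rewriting procedure must also recognize when there is none. This problem is ExpTime-complete both for atomic queries (AQs) [5] and for conjunctive queries (CQs) [4]. By that measure, CQs come for free.

The algorithms suggest otherwise. Hansen and Lutz [12] handle *tree-quantified* CQs (tqCQs) by compiling the query into the ontology. For the larger class of *rooted* CQs (rCQs), they enumerate fork rewritings and splittings, which causes two blowups that are exponential in the query. They also suggest that, with the help of a containment test, the approach extends to all CQs that have an answer variable. The known lower bound cannot tell us whether these three levels of difficulty are real, since it uses an atomic query and puts the hard instance into the ontology.

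We therefore fix the ontology and the signature of the data, and regard only the query as input. For AQs the problem becomes trivial. For CQs we obtain the following classification.

| | tqCQ | rCQ | CQ |
|---|---|---|---|
| full signature | coNP | $\Pi^p_2$ | PSpace |
| arbitrary fixed signature | PSpace | PSpace | ExpTime |

Each entry is an upper bound for every fixed $\mathcal{EL}$ ontology and signature of the stated kind, and a lower bound for some fixed choice. Thus, unless P = PSpace, no amount of preprocessing of the ontology yields a complete procedure for tqCQs that is polynomial in the query. Unless the polynomial hierarchy collapses, the three query classes of [12] have three different complexities over the full signature.

We also locate the cost. For rooted CQs and a fixed ontology, one can write down in polynomial time a non-recursive Datalog program that is a rewriting whenever any FO-rewriting exists. What is hard is to tell whether this is the case. Without rootedness, and with a restricted signature, the program itself may have to be exponentially large.

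The lower bounds are the main contribution. They exploit an effect pointed out in [12]: a CQ can be FO-rewritable although its atoms are not. As an example, take

$$\{\exists r.S\sqsubseteq S,\quad M\sqcap S\sqsubseteq G,\quad \exists e.M\sqsubseteq G\},$$

$$q(x)=\exists z_0,z_1\; d(x,z_0)\wedge d(x,z_1)\wedge e(z_0,z_1)\wedge e(z_1,z_0)\wedge G(z_0).$$

The atom $G(z_0)$ is neither FO-rewritable nor redundant. But if it is derived recursively, then $M$ holds at $z_0$, so $G$ holds at $z_1$. Swapping the two variables gives a match that needs no recursion, and hence $q$ is FO-rewritable. In our reductions, the existence of such shortcuts encodes the hard problem. Proofs are in the appendix.

**Related Work.** The closest results are the ExpTime-completeness theorems in [4,5,16], where the ontology is part of the input. We are not aware of earlier lower bounds for FO-rewritability under a fixed $\mathcal{EL}$ ontology. For a fixed *disjunctive* ontology, hardness is shown in [14], and [11] derives size bounds from large minimal ABoxes, as we do. For some classes of regular path queries, where the recursion is written in the query, boundedness is $\Pi^p_2$-complete [2,10].

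Several of our ingredients have precedents. Making a program bounded by detecting faulty computations goes back to [8]. Checking a computation by forbidding two labels at a given distance comes from work on tree patterns under schemas [6,9], where [9] treats a fixed schema. Simulating a union by a single pattern is in the spirit of [17]. The upper bounds adapt pumping arguments from [4,5], fork elimination from [15,16], and the rewriting for compatible tree witnesses from [13].

## 2 Preliminaries

We use standard notation [1,12]. $\mathcal{EL}$-concepts are built from $\top$ and concept names using $\sqcap$ and $\exists r.C$. We write $\exists r^i.C$ for $i$ nested restrictions. A TBox $\mathcal T$ is a finite set of inclusions $C\sqsubseteq D$, and $\mathrm{sub}(\mathcal T)$ is its set of subconcepts. A signature $\Sigma$ is either finite or *full*, that is, it contains all symbols. A $\Sigma$-ABox is a finite set of assertions $A(a)$ and $r(a,b)$ over $\Sigma$. We also admit assertions $\top(a)$, which does not affect rewritability.

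We identify concepts with tree-shaped CQs and ABoxes. Inside a CQ, $C(x)$ stands for a copy of $C$ with root $x$ and fresh quantified variables. A CQ is *rooted* if each of its connected components contains an answer variable, and *Boolean* if it has no answer variables. A *tqCQ* consists of role atoms between answer variables and of conjuncts $C(x)$ with $x$ an answer variable.

An OMQ is a triple $Q=(\mathcal T,\Sigma,q)$. We write $\mathcal A\models Q(\mathbf a)$ if $q(\mathbf a)$ holds in all models of $\mathcal A$ and $\mathcal T$. A *rewriting* is a query that returns exactly these answers on all $\Sigma$-ABoxes. Rewritings in non-recursive Datalog (NDL) may use equality, atoms $\top(x)$, and auxiliary predicates of any arity, but no negation.

A *support* of an answer $\mathbf a$ in $\mathcal A$ is a subset $\mathcal A'\subseteq\mathcal A$ with $\mathcal A'\models Q(\mathbf a)$. We call $Q$ *bounded* if, for some $b$, every answer on every $\Sigma$-ABox has a support of size at most $b$. FO-rewritability coincides with rewritability into a union of CQs [3,5], and therefore with boundedness. We use this throughout.

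Answers are preserved under homomorphisms of ABoxes. They are given by the matches of $q$ in the *universal model* $\mathcal U_{\mathcal A}$ produced by the chase. This model extends $\mathcal A$ with the entailed concept names and with a directed tree of anonymous elements below each individual $a$. That tree depends only on the concepts from $\mathrm{sub}(\mathcal T)$ that $a$ satisfies. Satisfaction of a concept always refers to $\mathcal U_{\mathcal A}$. Checking an answer is in NP for CQs [18], and in polynomial time for concepts [1] and hence for tqCQs.

## 3 Tree-quantified CQs

We start with the full signature, where quantified variables are not even needed. Let $\mathcal T_1$ consist of

$$\exists r.S\sqsubseteq S,\qquad B_0\sqcap S\sqsubseteq G,\qquad B_1\sqcap S\sqsubseteq G,\qquad G\sqsubseteq B_0,$$

$$\exists t_{1,b_1}.B_{b_1}\sqcap\exists t_{2,b_2}.B_{b_2}\sqcap\exists t_{3,b_3}.B_{b_3}\sqsubseteq S\qquad(b_1,b_2,b_3\in\{0,1\}).$$

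Let $\varphi$ be a 3CNF with variables $X_1,\dots,X_n$ and clauses $c_1,\dots,c_m$. The CQ $q_\varphi$ has answer variables $x_i,y,z_j$ and atoms $G(x_i)$, $r(x_i,y)$, $r(y,z_j)$ for all $i,j$. It also contains $t_{p,b}(z_j,x_i)$ whenever the $p$-th literal of $c_j$ is falsified by $X_i=b$.

**Proposition 1.** *$(\mathcal T_1,\Sigma_{\rm full},q_\varphi)$ is FO-rewritable iff $\varphi$ is unsatisfiable.*

A restricted signature can force the data to branch. Let $\Sigma_2=\{B_0,B_1,E,H,r,s,t,d,e\}$, and let $\mathcal T_2$ contain, for $b\in\{0,1\}$,

$$\exists r.(B_0\sqcap S')\sqcap\exists r.(B_1\sqcap S')\sqsubseteq S,\qquad \exists r.(B_b\sqcap S)\sqsubseteq S',\qquad E\sqsubseteq S,$$

$$B_b\sqsubseteq V,\qquad V\sqsubseteq W,\qquad \exists s.S\sqsubseteq\exists s.U,\qquad U\sqsubseteq W\sqcap\exists r.U,$$

$$\exists e.H\sqsubseteq H,\qquad H\sqsubseteq\exists d.O,\qquad O\sqsubseteq B_0\sqcap B_1\sqcap E\sqcap\exists r.O\sqcap\exists s.O\sqcap\exists t.O.$$

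The first line describes *strategy trees*, which are finite trees of $r$-edges. A node of even depth is either a leaf labeled $E$ or has two children, labeled $B_0$ and $B_1$. A node of odd depth has one child, labeled $B_0$ or $B_1$.

Let $\Phi=\forall X_1\exists X_2\cdots\forall X_{n-1}\exists X_n\,\varphi$, where $\varphi$ is a CNF with non-empty clauses. The *tests* $P_1,\dots,P_m$ are the following concepts:

- $P_1=\exists r^{n+1}.V$;
- $\exists r^i.E$, for $0\le i<n$;
- for each clause, the $r$-path of length $n$ that has $B_b$ at depth $i$ whenever $X_i=b$ falsifies a literal of the clause.

A strategy tree satisfies no test iff all its leaves have depth $n$ and all its branches satisfy $\varphi$. Such a tree exists iff $\Phi$ is true.

Put $R_j=\exists t^j.\exists s.P_j$. The tqCQ $q_\Phi$ has answer variables $x,z_0,\dots,z_m$ and, for $1\le i,j\le m$, the conjuncts

$$d(x,z_j),\qquad t(z_j,z_{j-1}),\qquad R_i(z_j)\ \text{ if } i\ne j,$$

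$$(\exists s.\exists r^{n+1}.W)(z_0),\qquad (\exists d.(R_1\sqcap\dots\sqcap R_m))(x).$$

The last conjunct can be obtained recursively through $H$. It also follows without recursion as soon as an $s$-successor of $z_0$ satisfies some test.

**Proposition 2.** *$(\mathcal T_2,\Sigma_2,q_\Phi)$ is FO-rewritable iff $\Phi$ is false.*

## 4 Rooted CQs

When quantified variables may lie on cycles, avoiding recursion can require a global change of the match. We extend the example from the introduction so that the swap succeeds only if an instance of SAT is solvable. The TBox $\mathcal T_3$ has four inclusions:

$$\exists r.(B_0\sqcap S)\sqsubseteq S,\qquad \exists r.(B_1\sqcap S)\sqsubseteq S,\qquad M\sqcap S\sqsubseteq G,\qquad \exists e.M\sqsubseteq G.$$

Let $\Psi=\forall X_1\cdots X_n\,\exists\mathbf Y\,(c_1\wedge\dots\wedge c_m)$, where each clause $c_j$ is a non-empty set of literals. Set $P_{X_i}=\exists t.\exists r^i.B_1$ and $P_{\neg X_i}=\exists t.\exists r^i.B_0$. For a literal $\ell$ over $\mathbf Y$, set $P_\ell=\top$.

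The rCQ $q_\Psi$ has the single answer variable $x$. Its *symmetric part* $p$ contains the following, for $b\in\{0,1\}$, $1\le j\le m$, and $\ell\in c_j$:

- $d(x,z_b)$ and $e(z_b,z_{1-b})$;
- $s(z_{1-b},u^b_{j,\ell})$ and $t(u^b_{j,\ell},z_b)$;
- $P_{\ell'}(u^b_{j,\ell})$ for all $\ell'\in c_j\setminus\{\ell\}$;
- $f(u^b_{j,\ell},u^b_{j',\ell'})$ for all $j'>j$ and all $\ell'\in c_{j'}$ not complementary to $\ell$.

Exchanging $b$ with $1-b$ defines an automorphism $\sigma$ of $p$ that fixes $x$. The remaining conjuncts of $q_\Psi$ are

$$G(z_0),\qquad s(z_0,y_j),\qquad P_\ell(y_j)\ \ (\ell\in c_j),\qquad f(y_j,y_{j'})\ \ (j<j').$$

A long derivation of $G(z_0)$ spells out an assignment to the $X_i$. After the swap, the variables $y_j$ need new images among the $u^0_{j,\ell}$. As in the textbook reduction from SAT to Clique, these images select a consistent set of true literals.

**Proposition 3.** *$(\mathcal T_3,\Sigma_{\rm full},q_\Psi)$ is FO-rewritable iff $\Psi$ is true.*

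## 5 Unrestricted CQs

A component without answer variables can inspect a derivation at any depth. We use this to check computations of exponential length.

A *queue machine* $M$ has an alphabet $\Delta=\{1,\dots,\kappa\}$, finitely many states, an initial state $p_0$, and a final state $Z$. Its rules have the form $(p,a,a',P)$, with $p\ne Z$ a state, $a,a'\in\Delta$, and $P$ a non-empty set of states. Such a rule leads from a configuration $(p,av)$ to all configurations $(p',va')$ with $p'\in P$. The machine *accepts* $w$ if there is a finite tree of rule applications that starts in $(p_0,w)$ and has state $Z$ at all leaves. It is *sequential* if there is at most one rule for each $(p,a)$ and every $P$ is a singleton.

**Lemma 4.** *There is a queue machine whose acceptance problem is ExpTime-hard. There is a sequential one whose acceptance problem is PSpace-hard, even for inputs on which its run is finite.*

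Let $[a/a'].C$ be the concept that describes an $r$-path with $\kappa$ edges ending in $C$. For $1\le i\le\kappa$, its node at depth $i$ is labeled $X$ iff $i\ne a'$, and $Y$ iff $i=a$. We call this path a *block* that reads $a$ and writes $a'$. The block $[-/a']$ has no label $Y$.

Using states as concept names, let $\mathcal T_M$ consist of

$$[a/a'].\textstyle\bigsqcap P\sqsubseteq p\quad\text{for each rule }(p,a,a',P),\tag{1}$$

$$\exists r.Z\sqsubseteq Z,\tag{2}$$

$$p_0\sqsubseteq G,\qquad X\sqsubseteq\exists s.U,\qquad U\sqsubseteq X\sqcap G\sqcap\exists r.U.$$

For $w=w_1\cdots w_n$, define

$$I_w=[-/w_1].\cdots[-/w_n].G,\qquad q_w(x)=\exists y\;Y(x)\wedge(\exists s.I_w\sqcap\exists r^{\kappa n}.Y)(y).$$

The atom $Y(x)$ only serves to make the query non-Boolean. Let $\Sigma$ be either $\Sigma_0=\{X,Y,Z,r,s\}$ or the full signature, and let $Q_w=(\mathcal T_M,\Sigma,q_w)$.

A *derivation tree* is obtained from $I_w$ by replacing $G$ with $p_0$ and then, finitely often, replacing an occurrence of a state with the left-hand side of one of its inclusions (1) or (2). It is *over* $\Sigma$ if it is a $\Sigma$-ABox. A *conflict* is an $r$-path of length $\kappa n$ from a node labeled $X$ to a node labeled $Y$.

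A derivation tree is conflict-free iff every block that reads a symbol reads the one written $n$ blocks earlier on its branch. Conflict-free derivation trees are thus the partial computations of $M$ on $w$, with padding by (2) in front of $Z$. Moreover, $\mathcal T_M\models X\sqsubseteq\exists s.I_w$, so every conflict gives a match for the component of $y$.

**Lemma 5.** *The following hold, also when (2) is omitted.*

1. *If there are only finitely many conflict-free derivation trees over $\Sigma$, then $Q_w$ is bounded.*
2. *Every conflict-free derivation tree $D$ over $\Sigma_0$ extends to a $\Sigma_0$-ABox on which $Q_w$ has an answer with this property: each support contains the image of a root-preserving homomorphism into $D$ from a conflict-free derivation tree over $\Sigma_0$.*

**Proposition 6.** *Let $\Sigma=\Sigma_0$, or let $\Sigma$ be full and $M$ be sequential with a finite run on $w$. Then $Q_w$ is FO-rewritable iff $M$ does not accept $w$.*

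Omitting (2) and choosing a machine that branches at every increment of a binary counter gives an unconditional size bound.

**Proposition 7.** *There are a TBox $\mathcal T$ and CQs $q_n$ of size $O(n)$ with one answer variable such that $(\mathcal T,\Sigma_0,q_n)$ is FO-rewritable, but each of its NDL-rewritings has size at least $2^n-1$.*

## 6 Matching Upper Bounds

Fix $\mathcal T$ and $\Sigma$. Let $Q=(\mathcal T,\Sigma,q)$ and $n=|q|$. A *forest* is an ABox that consists of a *core* with at most $n$ individuals and of directed trees, without multi-edges, rooted at core individuals. Depth is measured from the core. A *$k$-cut* of a forest results from deleting some subtrees whose roots have depth greater than $k$.

A *$k$-witness* consists of a $\Sigma$-forest $\mathcal F$, a $k$-cut $\mathcal F'$ of it, and a tuple $\mathbf a$ from the core, such that $\mathcal F\models Q(\mathbf a)$ and $\mathcal F'\not\models Q(\mathbf a)$. It is known that witnesses for all $k$ characterize non-rewritability of rooted queries [4,12]. We need a threshold that is linear in the query. Put $k_0=4^{|\mathrm{sub}(\mathcal T)|}$.

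**Lemma 8.** *If $q$ is rooted, then $Q$ is FO-rewritable iff it has no $(n+k_0)$-witness.*

We search for such a witness level by level. With the full signature, all but one of its branches can be replaced with small concepts. Together with Sections 3–5, this leads to the main results.

**Theorem 9.** *Consider the problem of deciding, given $q$, whether $(\mathcal T,\Sigma,q)$ is FO-rewritable.*

1. *For every fixed $\mathcal{EL}$-TBox $\mathcal T$ and full $\Sigma$, it is in coNP for tqCQs, in $\Pi^p_2$ for rCQs, and in PSpace for CQs.*
2. *For every fixed $\mathcal T$ and $\Sigma$, it is in PSpace for tqCQs and rCQs, and in ExpTime for CQs.*

*In each of the six cases, the problem is hard for the stated class for some fixed $\mathcal T$ and $\Sigma$. For CQs, hardness holds already with one answer variable.*

**Theorem 10.** *For every fixed $\mathcal T$ and $\Sigma$, one can compute from an rCQ $q$ in polynomial time an NDL program that is a rewriting of $(\mathcal T,\Sigma,q)$ whenever this OMQ is FO-rewritable.*

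By Proposition 7, Theorem 10 does not extend to all non-Boolean CQs.

To state the consequences for reductions, call a Turing reduction between full-signature problems *query-only* if, for every fixed input TBox, it runs in polynomial time and all its oracle calls use one TBox that is independent of the query.

**Corollary 11.**

1. *Unless P = PSpace, no algorithm decides FO-rewritability for tqCQs in time polynomial in the query for every fixed TBox and signature. Unless P = NP, the same holds for quantifier-free CQs and the full signature.*
2. *Unless $\Pi_2^p\subseteq\mathrm P^{\rm NP}$, there is no query-only reduction of FO-rewritability from rCQs to tqCQs.*
3. *Unless $\mathrm{PSpace}=\mathrm P^{\Sigma_2^p}$, there is no query-only reduction of FO-rewritability for non-Boolean CQs to FO-rewritability for rCQs together with containment for CQs.*

Point 3 limits the extension suggested in the conclusion of [12]. That suggestion rests on Theorem 4 of [4], which passes to the connected components of the query. These components can be Boolean even if the query is not. Under the stated assumption, no variation that keeps the TBox and the signature can eliminate them.

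## 7 Conclusion

Unless P = PSpace, superpolynomial dependence on the query is inherent in every complete rewriting procedure for the query classes of [12]. This does not exclude polynomial reductions to AQs that compile the query into the TBox, such as the one for tqCQs in [12]. It shows that they pass the cost on to the algorithm for AQs.

Our hard TBoxes are constructed for the purpose, although $\mathcal T_3$ has only four inclusions. It would be interesting to classify individual TBoxes by the complexity they induce, and to see where ontologies from applications fall.

## References

1. Baader, F., Horrocks, I., Lutz, C., Sattler, U.: An Introduction to Description Logic. Cambridge University Press (2017)
2. Barceló, P., Figueira, D., Romero, M.: Boundedness of conjunctive regular path queries. In: Proc. of ICALP (2019)
3. Bienvenu, M., ten Cate, B., Lutz, C., Wolter, F.: Ontology-based data access: A study through disjunctive datalog, CSP, and MMSNP. ACM Trans. Database Syst. 39(4) (2014)
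4. Bienvenu, M., Hansen, P., Lutz, C., Wolter, F.: First order-rewritability and containment of conjunctive queries in Horn description logics. In: Proc. of IJCAI (2016). arXiv:2011.09836
5. Bienvenu, M., Lutz, C., Wolter, F.: First-order rewritability of atomic queries in Horn description logics. In: Proc. of IJCAI (2013)
6. Björklund, H., Martens, W., Schwentick, T.: Validity of tree pattern queries with respect to schema information. In: Proc. of MFCS (2013)
7. Chandra, A., Kozen, D., Stockmeyer, L.: Alternation. J. ACM 28(1) (1981)
8. Cosmadakis, S., Gaifman, H., Kanellakis, P., Vardi, M.: Decidable optimization problems for database logic programs. In: Proc. of STOC (1988)
9. Czerwiński, W., Martens, W., Parys, P., Przybyłko, M.: The (almost) complete guide to tree pattern containment. In: Proc. of PODS (2015)
10. Figueira, D., Krishna, S., Mishra, O.S., Padmanabha, A.: Boundedness for unions of conjunctive regular path queries over simple regular expressions. In: Proc. of KR (2024)
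11. Gerasimova, O., Kikot, S., Kurucz, A., Podolskii, V., Zakharyaschev, M.: A tetrachotomy of ontology-mediated queries with a covering axiom. Artif. Intell. (2022). arXiv:2006.04167
12. Hansen, P., Lutz, C.: Computing FO-rewritings in EL in practice: from atomic to conjunctive queries. In: Proc. of ISWC (2017). arXiv:1804.06907
13. Kikot, S., Kontchakov, R., Zakharyaschev, M.: Conjunctive query answering with OWL 2 QL. In: Proc. of KR (2012)
14. Kikot, S., Kurucz, A., Podolskii, V., Zakharyaschev, M.: Deciding boundedness of monadic sirups. In: Proc. of PODS (2021)
15. Lutz, C.: Two upper bounds for conjunctive query answering in SHIQ. In: Proc. of DL (2008)
16. Lutz, C., Sabellek, L.: A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. Artif. Intell. (2022). arXiv:1904.12533
17. Miklau, G., Suciu, D.: Containment and equivalence for a fragment of XPath. J. ACM 51(1) (2004)
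18. Rosati, R.: On conjunctive query answering in EL. In: Proc. of DL (2007)

# Appendix

## A Proofs for Section 3

**Proof of Proposition 1.** Let $\varphi$ be unsatisfiable and consider a match $h$ of $q_\varphi$. At each $h(x_i)$, one of $B_0,B_1,G$ is asserted, since otherwise none of them can be derived there. Keep one such assertion for each $i$, together with the images of the role atoms.

These assertions entail $B_{\alpha_i}(h(x_i))$ for all $i$, for some $\alpha\in\{0,1\}^n$. This assignment falsifies some clause $c_j$. Hence $S$ is entailed at $h(z_j)$, then at $h(y)$, and then at all $h(x_i)$. This gives $G$ at all $h(x_i)$, so we have kept a support of size at most $|q_\varphi|$.

Now let $\alpha$ satisfy $\varphi$. Take the role atoms of $q_\varphi$ as an ABox. Add all $B_{\alpha_i}(x_i)$ and a fresh $r$-path of length $k$ from $y$ to an individual labeled $S$. The tuple of variables is an answer. No $z_j$ satisfies $S$, because no clause is falsified. If any edge of the path is deleted, then neither $y$ nor any $x_i$ satisfies $S$, and $G$ is not derived. Every support therefore has size at least $k$, and $k$ is arbitrary. ∎

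**Proof of Proposition 2.** In the universal model of a $\Sigma_2$-ABox, no individual satisfies $U$ or $O$. Individuals have only two kinds of anonymous successors:

- $s$-successors that start an infinite $r$-path labeled only with $U$ and $W$, and thus satisfy no test;
- $d$-successors that satisfy $O$, and thus every $R_j$.

Consequently, an individual satisfies $S$ iff it is the image of the root under a homomorphism from a strategy tree to the ABox. It satisfies $V$ iff it satisfies $W$ iff $B_0$ or $B_1$ is asserted for it. Every match of $R_j$ at an individual lies inside the ABox.

Let $L=\exists s.\exists r^{n+1}.W$. Strategy trees of depth greater than $n$ satisfy $P_1$, so we obtain:

(∗) An individual satisfies $L$ iff it has an $s$-successor in the ABox that satisfies $P_1$ or is the image of the root of a strategy tree of depth at most $n$.

Let $q^-$ be $q_\Phi$ without its last conjunct. By these observations, $(\mathcal T_2,\Sigma_2,q^-)$ is bounded.

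Assume that $\Phi$ is false, and let $h$ be a match of $q^-$. Every strategy tree satisfies a test. By (∗), $h(z_0)$ thus satisfies $\exists s.P_j$ for some $j$. There is a $t$-path of length $j$ from $h(z_j)$ to $h(z_0)$, so $h(z_j)$ satisfies $R_j$. It satisfies the other $R_i$ by $q^-$. Hence the last conjunct holds at $h(x)$, and the OMQ is equivalent to a bounded one.

Assume that $\Phi$ is true, and let $D$ be a strategy tree that satisfies no test. View $q^-$ without $L(z_0)$ as an ABox, with $V$ replaced by $B_0$. Add an $s$-edge from $z_0$ to the root of a copy of $D$, and a fresh $e$-path of length $k$ from $x$ to an individual labeled $H$. Then $(x,z_0,\dots,z_m)$ is an answer.

We claim that no $z_j$ with $j\ge1$ satisfies $R_j$. Consider a path in the ABox that starts at $z_j$ and consists of $j$ edges $t$ followed by one edge $s$. Suppose it enters the copy of $R_{i'}$ attached to $z_i$. Then $(j-i)+i'=j$, so $i'=i$, and there is no such copy. The path therefore ends at the root of $D$, which does not satisfy $P_j$. This proves the claim.

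If an edge of the $e$-path is deleted, then $x$ does not satisfy $H$, and its only $d$-successors are $z_1,\dots,z_m$. By the claim, the answer is lost. Thus every support has size at least $k$. ∎

## B Proofs for Section 4

**Proof of Proposition 3.** The TBox $\mathcal T_3$ creates no anonymous elements and derives only $S$ and $G$. In a match of $q_\Psi$, all atoms except $G(z_0)$ are therefore mapped to assertions.

Assume that $\Psi$ is true, and let $h$ be a match. If $G(h(z_0))$ is asserted or follows from $\exists e.M\sqsubseteq G$, there is a support of size $O(|q_\Psi|)$. Otherwise, $M(h(z_0))$ is asserted and there is an $r$-path $h(z_0)=a_0,a_1,\dots,a_N$ with assertions $B_{\alpha_i}(a_i)$ for $1\le i\le N$ and $S(a_N)$. If $N<n$, we again have a support of bounded size.

Let $N\ge n$. Keep only $h(p)$, the assertion $M(a_0)$, and the first $n$ edges of the path with their labels $B_{\alpha_i}$. These entail $G(h(z_1))$. Extend $(\alpha_1,\dots,\alpha_n)$ to an assignment that satisfies all clauses, and choose a true literal $\ell_j$ in each $c_j$. Define

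$$h'=h\circ\sigma\ \text{ on } p,\qquad h'(y_j)=h(u^0_{j,\ell_j}).$$

Then $h'(x)=h(x)$ and $h'(z_0)=h(z_1)$, so $h'$ satisfies $p$, $G(z_0)$, and all $s(z_0,y_j)$. It satisfies the atoms $f(y_j,y_{j'})$ because the $\ell_j$ are consistent.

For $\ell\in c_j\setminus\{\ell_j\}$, the conjunct $P_\ell(y_j)$ is provided by $h(p)$. The conjunct $P_{\ell_j}(y_j)$ is either $\top$ or is provided by the image of $t(u^0_{j,\ell_j},z_0)$ and the retained path. So $h'$ extends to a match, and the OMQ is bounded.

Assume that $\Psi$ is false, witnessed by $\alpha\in\{0,1\}^n$. View $q_\Psi$ without $G(z_0)$ as an ABox. Add $M(z_0)$ and a fresh $r$-path of length $k\ge n$ from $z_0$. Label its node at depth $i$ with $B_{\alpha_i}$ for $1\le i\le n$, the later nodes with $B_0$, and the last node also with $S$. Then $x$ is an answer.

Delete any edge of the path, and suppose that a match $g$ remains. Only $z_1$ satisfies $G$, so $g(z_0)=z_1$. Each $g(y_j)$ is an $s$-successor of $z_1$ and thus of the form $u^0_{j',\ell}$. Since $f$-edges increase the clause index, we get $g(y_j)=u^0_{j,\ell_j}$ with pairwise non-complementary literals $\ell_j\in c_j$.

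Let $\ell_j$ be a literal over some $X_i$. The concept $P_{\ell_j}$ holds at $u^0_{j,\ell_j}$. It cannot be matched into an attached copy of $P_{\ell'}$ with $\ell'\ne\ell_j$, because the label or its depth differs. It is therefore matched through $z_0$ into the path, which means that $\alpha$ satisfies $\ell_j$. Hence $\alpha$ extends to a satisfying assignment, a contradiction. Every support thus has size at least $k$. ∎

## C Proofs for Section 5

**Proof of Lemma 4.** By [7] and padding, some alternating Turing machine that stays on its input cells accepts an ExpTime-hard language. Likewise, some halting deterministic machine of this kind accepts a PSpace-hard language.

Let the queue hold the tape, with the Turing machine state written into the scanned cell. The state of the queue machine is a window of three cells, initially blank. Each step writes the oldest window cell to the queue and reads a new cell into the window. When the scanned cell arrives in the middle, a transition is applied to the window.

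Existential choices become different rules, and universal choices become the set $P$. Acceptance leads to $Z$, and after rejection no rule applies. A halting deterministic machine yields a sequential queue machine whose runs on encoded inputs are finite. ∎

**Proof of Lemma 5.** Anonymous elements satisfy only the concept names $U,X,G$. The name $Y$ is never derived. At an individual, $U$ holds only if it is asserted, and $X$ holds only if $X$ or $U$ is asserted. The left-hand sides of (1) and (2) are paths that end in a state, so they are always matched inside the ABox.

*Point 1.* Consider a match of $q_w$. The atom $Y(x)$ and the path to $Y$ are mapped to assertions, which we keep. It remains to support $\exists s.I_w$. Keep the assertions for the part of this path that is mapped to individuals, including an assertion of $X$ or $U$ for each of its labels $X$.

If the path leaves the ABox, a single further assertion of $X$ or $U$ generates the rest of it. If it ends at an individual where $G$ or $U$ is asserted, one further assertion again suffices.

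Otherwise, it ends at an individual that satisfies $p_0$. Unfolding the derivation of this fact gives a homomorphism from a derivation tree over $\Sigma$ into the ABox, where assertions of $U$ also count as $X$. If the tree is conflict-free, it is one of finitely many, and its image completes a support of bounded size. If it has a conflict, the image of that conflict and the assertion for $Y(x)$ form a support of size at most $\kappa n+3$.

*Point 2.* Add to $D$ a fresh individual $c$, an $s$-edge from $c$ to the root of $D$, and a fresh $r$-path of length $\kappa n$ from $c$ to an individual $a$ labeled $Y$. The resulting ABox is conflict-free and has the answer $a$.

In a match over any support, $y$ is mapped to an individual that satisfies $\exists r^{\kappa n}.Y$. This individual is not labeled $X$, so it has no anonymous $s$-successor and must be $c$. No individual satisfies $U$. Thus $I_w$ is matched inside $D$, starting at the root and ending at an individual that satisfies $p_0$. Unfolding gives a derivation tree over $\Sigma_0$ that maps into the support, root to root. It is conflict-free because homomorphisms preserve conflicts. ∎

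**Proof of Proposition 6.** Suppose that $M$ does not accept $w$. Over $\Sigma_0$, there is then no conflict-free derivation tree. Over the full signature, with $M$ sequential, the conflict-free derivation trees are the prefixes of the finite run, and $Z$ does not occur in them. In both cases, $Q_w$ is bounded by Lemma 5(1).

Suppose that $M$ accepts $w$. Let $D$ be the derivation tree of an accepting computation, with (2) applied $k$ times to each occurrence of $Z$. Every derivation tree over $\Sigma_0$ contains a path from its root to a label $Z$. By Lemma 5(2), there is thus an answer all of whose supports have size at least $k$. ∎

**Proof of Proposition 7.** Use the alphabet $\{0,1,\#,*\}$, identified with $\{1,\dots,4\}$, and the initial state $\mathit{inc}$. For $b\in\{0,1\}$ and $\rho,\tau\in\{\#,*\}$, the rules are

$$(\mathit{inc},1,0,\{\mathit{inc}\}),\qquad(\mathit{inc},0,1,\{\mathit{copy}_\#,\mathit{copy}_*\}),\qquad(\mathit{inc},\rho,\#,\{Z\}),$$

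$$(\mathit{copy}_\tau,b,b,\{\mathit{copy}_\tau\}),\qquad(\mathit{copy}_\tau,\rho,\tau,\{\mathit{inc}\}).$$

Let $\mathcal T$ be $\mathcal T_M$ without (2), and let $q_n=q_w$ for $w=0^n\#$. The machine increments an $n$-bit counter $2^n-1$ times and accepts on overflow. At each increment it splits into two branches, which write different separators.

There is exactly one conflict-free derivation tree $D$ over $\Sigma_0$. It has $2^{2^n-1}$ branches, all of the same length, and different branches write different words. By Lemma 5(1), the OMQ is FO-rewritable.

Blocks that write different symbols have incomparable sets of $X$-positions. A root-preserving homomorphism from $D$ to $D$ therefore fixes every leaf. By Lemma 5(2), some answer has only supports of size at least $2^{2^n-1}$.

Now take an NDL-rewriting of size $N$. Order its defined predicates topologically, and let $b_i\ge1$ be the maximal body length of a rule for the $i$-th one. By induction, every proof tree has at most $\prod_i b_i\le 2^N$ leaves. The assertions at the leaves form a support, so $N\ge 2^n-1$. ∎

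## D Proofs for Section 6

Only symbols from $\mathcal T$ and $q$ matter below. We use the standard unraveling property, obtained by applying Lemma 4 of [16] to each component of $q$:

(U) If $\mathcal A$ is a $\Sigma$-ABox with $\mathcal A\models Q(\mathbf a)$, then some $\Sigma$-forest $\mathcal F$ with $\mathbf a$ in its core satisfies $\mathcal F\models Q(\mathbf a)$ and has a homomorphism to $\mathcal A$ that fixes $\mathbf a$.

**Tree parts.** We first restate the splittings of [12,15] in a convenient form. A *tree part* of $q$ is a non-empty set $S$ of quantified variables with two properties.

1. The restriction $q|_S$ is connected and has a homomorphism to a directed tree without multi-edges. Exhaustively identifying variables with a common successor then turns $q|_S$ into a concept $C_S$. The *level* of a variable is its depth in $C_S$.
2. Some atom links $S$ to the other variables. All such atoms have the form $r_S(x,y)$, with one common role $r_S$ and with $y\in S$ of level 0. We call these variables $x$ the *parents* of $S$.

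A walk in $q$ can leave $S$ only by a backward step from level 0. Hence $S$ consists of the variables reachable from any of its level-0 variables by a walk in which no prefix has more backward than forward steps. There are thus at most $n$ tree parts, and they can be computed in polynomial time.

Any two tree parts are disjoint or nested. Indeed, let $v\in S\cap S'$ have at least as large a level in $S$ as in $S'$. Then a walk from $v$ inside $S'$ cannot leave $S$, so $S'\subseteq S$. Moreover, tree parts are closed under successors, so a tree part disjoint from $S$ contains no parent of $S$.

A *split match* into a set $K$ of individuals consists of disjoint tree parts and a map from the remaining variables to $K$. The map must satisfy, in the universal model, all atoms among the remaining variables. For each chosen $S$, it must send all parents of $S$ to one individual, which satisfies $\exists r_S.C_S$.

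Every split match extends to a match. Conversely, let $K$ be the core of a forest, or the set of all individuals of an ABox. Consider a match that sends the answer variables, and at least one variable of each component of $q$, into $K$. The universal model is $K$ with directed trees attached. So the components of the variables sent outside $K$ are tree parts, and we obtain a split match into $K$.

**Types.** Let $\Gamma_q$ be the closure under subconcepts of the concept names in $q$ and the concepts $\exists r_S.C_S$. Its members have role depth less than $n$. Put

$$\Gamma_i=\mathrm{sub}(\mathcal T)\cup\{C\in\Gamma_q\mid C\text{ has role depth}<i\},\qquad\Gamma=\Gamma_n.$$

The *$\Gamma_i$-type* of an individual is the set of concepts from $\Gamma_i$ that it satisfies. Split matches give:

(M) For rooted $q$, the answers within the core of a forest depend only on the role assertions and $\Gamma$-types in the core.

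The *$\Gamma_i$-contribution* of a subtree attached to $a$ by an $r$-edge is the set of all $\exists r.C\in\Gamma_i$ such that its root satisfies $C$. For $i\ge1$, it is determined by $r$ and the $\Gamma_{i-1}$-type of that root.

(C) A family of subtrees at $a$ influences the $\Gamma_i$-types of the other individuals only through the union of its $\Gamma_i$-contributions.

To see this, replace the subtrees with the complex assertions $(\exists r.C)(a)$ from that union. These are entailed by the original ABox. Conversely, take the universal model of the result and link $a$ to the universal models of the removed subtrees. No concept of $\Gamma_i$ changes its truth value, since every restriction that gains a witness held already. We thus obtain a model of $\mathcal T$ and the original ABox with the same types.

To *compress* a family of subtrees at $a$ means to replace it with the concepts in its $\Gamma$-contribution, attached to $a$ as trees. These have polynomial total size and the same contribution, though they may use symbols outside $\Sigma$. The compressed ABox maps into the universal model of the original one, so compression creates no new answers.

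**Proof of Lemma 8.** Suppose that there is no $k$-witness, for some $k$. By (U), every answer is then already an answer on a $\Sigma$-forest of depth at most $k$ that maps to the ABox. Up to homomorphic equivalence over the core, there are only finitely many such forests. So $Q$ is bounded.

Suppose next that $Q$ is bounded by $b$. As $q$ is rooted, we may discard all components of a support that contain no answer individual. In a forest, what remains lies within depth $b$. So there is no $b$-witness.

It remains to turn an $(n+k_0)$-witness into $k$-witnesses for arbitrarily large $k$. Let $\Theta_k$ be the set of pairs of $\Gamma_0$-types of the root in $D$ and in $D'$, where $D$ is a tree-shaped $\Sigma$-ABox and $D'$ is a $k$-cut of $D$. We have $\Theta_{k+1}\subseteq\Theta_k$, and by (C), $\Theta_{k+1}$ is a function of $\Theta_k$. There are at most $k_0$ pairs, so $\Theta_k=\Theta_{k_0}$ for all $k\ge k_0$.

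In an $(n+k_0)$-witness, each subtree rooted at depth $n$ and its cut realize a pair from $\Theta_{k_0}$. Replace them with a tree and a $k$-cut that realize the same pair. By (C) and induction, this preserves the $\Gamma_i$-types at depth $n-i$ in both forests. By (M), the result is an $(n+k)$-witness. ∎

**Proof of Theorem 9.** The lower bounds follow from Propositions 1, 2, 3, and 6 together with Lemma 4. The ExpTime upper bound is Theorem 5 of [4], which holds even when $\mathcal T$ and $\Sigma$ are part of the input. Three cases remain.

*Rooted CQs, any signature.* Let $\Theta^i$ be the set of pairs of $\Gamma_i$-types realized at the root by a tree-shaped $\Sigma$-ABox and one of its $(k_0+i)$-cuts. The set $\Theta^0=\Theta_{k_0}$ is a constant.

By (C), a pair is in $\Theta^{i+1}$ iff it results from a set of concept assertions over $\Sigma$ and a list of children, each given by a role from $\Sigma$ and a pair from $\Theta^i$. At most $2|\Gamma|$ children are needed, one for each contributed concept in each of the two trees. Guessing these data and verifying the children recursively decides membership in $\Theta^i$ in polynomial space, for $i\le n$.

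To find an $(n+k_0)$-witness, guess the core, the answer tuple, and for each core individual such a list with pairs from $\Theta^{n-1}$. This determines the compressed versions of both forests. By (M), it suffices to evaluate $q$ on them. The problem is thus in PSpace.

*Rooted CQs, full signature.* Take an $(n+k_0)$-witness and delete the nodes missing from its cut one at a time, leaves first. At some step the answer is lost. This gives a witness whose two forests differ in a single leaf.

Let $v_0,\dots,v_n$ be the first nodes on the path from the core to this leaf. Replace the subtree at $v_n$ and its cut with a fixed representative of their pair in $\Theta_{k_0}$, which has constant size. Compress all other subtrees that branch off the core or off $v_1,\dots,v_{n-1}$. They are identical in both forests, and the signature permits their compression.

By (C) and (M), the result is an $(n+k_0)$-witness of polynomial size. It can be guessed and then verified with two answer checks. Non-rewritability is therefore in $\Sigma_2^p$ for rCQs and in NP for tqCQs.

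*Arbitrary CQs, full signature.* Write $q=q_0\wedge q_1\wedge\dots\wedge q_m$, where $q_0$ is rooted or empty and the other $q_i$ are Boolean and connected. Repeatedly drop a Boolean $q_i$ that is entailed by $\mathcal T$ and the remaining conjuncts, viewed as an ABox. This preserves equivalence.

Afterwards, $Q$ is bounded iff all $(\mathcal T,\Sigma,q_i)$ are. For the non-trivial direction, take an ABox with an answer to $q_i$ and add a disjoint copy of the other conjuncts. Any support of the resulting answer to $Q$ must match $q_i$ over the original ABox. We may thus assume that $q$ is Boolean and connected.

Let $\mathcal F^-$ be a forest $\mathcal F$ with its core individuals deleted. Call $\mathcal F$ *critical* for a non-core leaf $v$ if $\mathcal F\models Q$, but neither $\mathcal F^-$ nor $\mathcal F-v$ entails $Q$. We claim that $Q$ is unbounded iff there are critical forests with $v$ arbitrarily deep.

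In a critical forest, a minimal support is connected and contains both $v$ and a core individual. This gives one direction. For the other, choose in (U) a forest $\mathcal F$ with the fewest individuals. Then $\mathcal F^-\not\models Q$, since otherwise one of its trees would be a smaller choice. If $Q$ is unbounded then, as in Lemma 8, for every $k$ some such $\mathcal F$ no longer entails $Q$ when truncated at depth $k$. Deleting deep leaves one at a time yields a critical forest.

A match over $\mathcal F$ lies in $\mathcal U_{\mathcal F^-}$, lies in the anonymous tree below a core individual, or meets the core and gives a split match. Consequently:

(†) If $\mathcal F\models Q$ and $\mathcal F^-\not\models Q$, then every forest with the same core and the same $\Gamma$-types in the core entails $Q$.

Criticality is therefore preserved when we compress all subtrees that branch off the core or off the path to $v$. The core and each path node then carry a polynomial amount of information.

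Apply (†) with a path node $u$ as the core. It shows that the subtree at $u$ entails $Q$ iff either the subtree at its path child does, or $Q$ is still entailed after compressing the latter subtree. The second condition concerns an ABox of polynomial size. The same equivalence holds at the actual core.

We can thus guess the path from $v$ upwards, storing only the current contribution with and without $v$. At each path node we verify that $Q$ is not yet entailed. At the core we verify that it is entailed with $v$, but not without. There are exponentially many pairs of contributions, and arbitrarily long successful paths exist iff one exists that is longer than their number. This can be checked in PSpace with a binary counter. ∎

**Proof of Theorem 10.** We compute $\Gamma$-types using unary predicates $P_C$ and the rules

$$P_\top(x)\leftarrow\top(x),\qquad P_A(x)\leftarrow A(x),\qquad P_{C\sqcap D}(x)\leftarrow P_C(x),P_D(x),$$

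$$P_{\exists r.C}(x)\leftarrow r(x,y),P_C(y),\qquad P_C(x)\leftarrow\top(x),\textstyle\bigwedge_{D\in t}P_D(x).$$

The last rule is present for all $t\subseteq\mathrm{sub}(\mathcal T)$ and $C\in\Gamma$ with $\mathcal T\models\bigsqcap t\sqsubseteq C$. As $\mathcal T$ is fixed, there are polynomially many rules.

The rules are clearly sound. For completeness, attach to each individual the universal model of the concepts from $\mathrm{sub}(\mathcal T)$ derived for it. Induction on concepts shows that each individual then satisfies exactly its derived concepts from $\Gamma$. In particular, the result is a model of $\mathcal T$.

On a forest of depth at most $k$, the rules reach their fixpoint within $(k+n)|\Gamma|$ rounds. Each level needs at most $|\Gamma|$ rounds once the next deeper level is stable, and the core needs at most $n|\Gamma|$. Unfold the rules into a non-recursive program for $(2n+k_0)|\Gamma|$ rounds, and let $P_C$ now denote the predicates of the last round.

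For each atom $\alpha$ of $q$, introduce a predicate $G_\alpha$ over all variables of $q$, using $\top$-atoms for otherwise unconstrained variables. It has the following rules:

- one whose body is $\alpha$, with a concept name $A$ read as $P_A$;
- one for each tree part $S$ that contains a variable of $\alpha$, whose body states that all parents of $S$ are equal and satisfy $P_{\exists r_S.C_S}$.

The goal rule joins all $G_\alpha$ and projects to the answer variables. The program can be constructed in polynomial time.

The program is sound. In a derivation of the goal, the maximal tree parts that are used are pairwise disjoint. Every atom without a variable in them is justified by the first kind of rule. We thus have a split match.

Now let $Q$ be FO-rewritable and $\mathcal A\models Q(\mathbf a)$. By (U) and Lemma 8, $\mathbf a$ is an answer on a forest of depth at most $n+k_0$ that maps to $\mathcal A$. On this forest the program computes the exact types, so a split match into its individuals yields the goal. Datalog answers are preserved under homomorphisms, and hence the program returns $\mathbf a$ on $\mathcal A$. ∎

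**Proof of Corollary 11.** Points 1 and 2 are immediate from Theorem 9. For Point 3, containment under a common TBox and the full signature amounts to evaluating one CQ on the other, viewed as an ABox. It is therefore in NP. Both oracles then lie in $\Pi_2^p$, and a query-only reduction would place a PSpace-hard problem in $\mathrm P^{\Sigma_2^p}$. ∎
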